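# A Short Proof that Network Routing under Active Congestion Control is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dimitrov, Epelman and Sharma proved that the multi-commodity network flow problem with nonlinear gains is $\mathcal{NP}$-hard. We give a simpler proof, using the same concave gain function as they do, unit supplies and a common destination. The reduction builds a three-layer network, and its correctness rests on one algebraic identity. With a small change, the argument also proves hardness for each fixed Random Early Detection gain function with rational parameters.

## 1 Introduction

This paper concerns the complexity of routing when congested routers drop packets. Dimitrov, Epelman and Sharma [1] model this task as the Multi-Commodity Network Flow problem with Nonlinear Gains (MCFPNG). In their model, flow may be split freely, and the fraction of it that survives an arc depends on the total flow entering that arc. Their main theorem is that MCFPNG is $\mathcal{NP}$-hard.

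Below we describe the idea of a simpler proof, the gain functions involved, and related work. Section 2 states the model, and Section 3 contains the entire proof. Section 4 adds two short supplements that the proof does not depend on.

### 1.1 Proof Idea

Suppose one unit of valuable traffic shares an arc of effective capacity 1 with $y$ units of worthless traffic. Then $1/(1+y)$ of the valuable unit survives. This function of $y$ is strictly convex, so it pays to concentrate the worthless traffic on few arcs. We build a network in which each shared arc can be reached by exactly three worthless units. Perfect concentration is then the same thing as an exact cover by triples.

### 1.2 Gain Functions

An arc with *gain function* $f$ delivers $tf(t)$ units when $t$ units enter it. The gain function is called *concave* if $tf(t)$ is concave and non-decreasing. The hardness proof in [1] uses the concave gain function

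$$
f(t)=\begin{cases}1 & 0\le t\le 1,\\ 1/t & t\ge 1,\end{cases} \tag{1}
$$

and so does ours. Random Early Detection (RED) with threshold $\beta$ and capacity $u$, where $0\le\beta<u$, is modeled in [1] by the concave gain function

$$
f(t)=\min\Big\{1,\ \frac{u}{u-\beta+t}\Big\}. \tag{2}
$$

The experiments in [1] use $f(t)=1/(1+t)$, which is the case $\beta=0$, $u=1$.

### 1.3 Previous Research

The closest work is the original proof [1, Section 3], which is the only earlier proof of the theorem that we know. It reduces Set Cover to MCFPNG on a four-layer network and proceeds through four propositions. Its main step is a repeated rerouting procedure, with a case analysis, that turns a fractional optimum into an integral one. We take three things from that proof: the gain function (1), the arcs from elements to sets, and the idea of letting commodities of value zero interfere with valuable traffic. Our change is to place a valuable commodity at every set node. This removes a layer, and it makes rerouting unnecessary, because a solution that reaches the target value already is an exact cover.

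Using curvature to force all-or-nothing solutions is an old device. It appears in Sahni's hardness proof for quadratic programming [6]. Reductions of this kind from three-dimensional matching are known for minimum concave-cost flows; see Guisewite and Pardalos [3]. Our contribution is to notice that proportional packet loss supplies the required curvature directly.

For a single commodity with concave gains, Shigeno [7] gave a polynomial algorithm for classes that include piecewise linear $tf(t)$. Végh [8] gave a polynomial algorithm for $\varepsilon$-approximate solutions in general. Liu [5] studied routing under RED with a single path for each commodity. That variant has discrete choices built in, whereas MCFPNG is continuous.

## 2 Multi-Commodity Network Flow Problem with Nonlinear Gains

An instance consists of a directed graph $G=(N,A)$, a gain function $f_{ij}:\mathbb R_+\to\mathbb R_+$ for each arc $(i,j)$, and finitely many commodities. Commodity $k$ has origin $o^k$, destination $d^k$, supply $s^k$, and value $c^k$ per delivered unit. The variable $x_i^k$ is the quantity of commodity $k$ at node $i$, and $\alpha^k_{ij}\ge 0$ is the share of that quantity forwarded on arc $(i,j)$. The problem is

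$$
\begin{aligned}
\max_{\alpha\ge0,\;x}\quad & \sum_k c^k x^k_{d^k}\\
\text{s.t.}\quad & x^k_{o^k}=s^k && \text{for all } k,\\
& \sum_{j:(i,j)\in A}\alpha^k_{ij}=\begin{cases}1 & i\ne d^k\\ 0 & i=d^k\end{cases} && \text{for all } k \text{ and } i,\\
& x^k_j=\sum_{i:(i,j)\in A}\alpha^k_{ij}x^k_i\, f_{ij}\Big(\sum_l \alpha^l_{ij}x^l_i\Big) && \text{for all } k \text{ and } j\ne o^k.
\end{aligned}
$$

This is model (2)–(7) of [1] with a misprint corrected. There the last constraint is printed for $j\neq d^k$, which would leave the delivered quantities unconstrained. The proof in [1] applies it at destinations and not at origins, as we do.

## 3 Complexity of MCFPNG

**Theorem 1.** *MCFPNG is $\mathcal{NP}$-hard. This holds in the strong sense, even if the network is acyclic, every arc has the concave gain function (1), and all commodities have supply 1, value 0 or 1, and the same destination.*

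We reduce from the following problem. Its $\mathcal{NP}$-completeness ([4]; [2, problem SP2]) is the only outside result needed.

**Definition 2.** *An instance of* Exact Cover by 3-Sets *consists of a set $U$ of $3q$ elements and three-element subsets $S_1,\dots,S_n$ of $U$. The question is whether some of these subsets form a partition of $U$, called an* exact cover.

We may assume that each element lies in some $S_j$, since otherwise the answer is no. Build a network with three layers:

- **Layer 1** has a node for each element $e\in U$.
- **Layer 2** has a node for each set $S_j$.
- **Layer 3** has a single node $d$.

There is an arc $(e,S_j)$ whenever $e\in S_j$, and an arc $(S_j,d)$ for every $j$. All arcs have gain function (1). Every node other than $d$ is the origin of its own commodity, with supply 1 and destination $d$. Commodities starting in layer 1 have value 0, and those starting in layer 2 have value 1.

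Node $e$ holds only its own commodity, and node $S_j$ has only one outgoing arc. A feasible flow therefore amounts to an arbitrary choice, for each element $e$, of how to divide its unit among the sets containing it. Write $a_{ej}$ for the share that $e$ sends to $S_j$, and call $y_j=\sum_{e\in S_j}a_{ej}$ the *load* of $S_j$. Then

$$
0\le y_j\le 3,\qquad \sum_{j=1}^n y_j=3q. \tag{3}
$$

**Proposition 3.** *Every feasible solution has objective value at most $n-3q/4$, with equality if and only if every load is 0 or 3.*

*Proof.* Arc $(e,S_j)$ carries $a_{ej}\le1$ and so loses nothing. Hence $1+y_j$ units enter arc $(S_j,d)$, and the commodity starting at $S_j$ delivers $1/(1+y_j)$. Since $(1+y)(1-y/4)=1+y(3-y)/4$, the objective value is

$$
\sum_{j=1}^n\frac1{1+y_j}\;=\;n-\frac{3q}{4}-\sum_{j=1}^n\frac{y_j(3-y_j)}{4(1+y_j)}.
$$

By (3), each term of the last sum is nonnegative, and it vanishes exactly when $y_j\in\{0,3\}$. □

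**Proposition 4.** *A feasible solution in which every load is 0 or 3 exists if and only if an exact cover exists.*

*Proof.* Given an exact cover, let each element send its whole unit to the set that covers it. Every load is then 0 or 3.

Conversely, suppose every load is 0 or 3. A set of load 3 takes the whole unit of each of its three elements, so the sets of load 3 are disjoint. Each element sends a positive amount to some set containing it, and that set must have load 3. So these sets also cover $U$. □

Thus the value $n-3q/4$ can be reached if and only if an exact cover exists. The instance is built in polynomial time, and all its supplies and values are 0 or 1. This proves Theorem 1. □

## 4 Further Hard Instances

### 4.1 Random Early Detection

The argument above also applies to the gain functions that motivated the model.

**Proposition 5.** *Fix rational numbers $0\le\beta<u$. MCFPNG is $\mathcal{NP}$-hard when every arc has the RED gain function (2).*

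*Proof.* Use the network of Section 3 with gain function (2) and all supplies equal to $u$. Define the shares $a_{ej}$ and the loads $y_j$ as before, so that (3) and Proposition 4 still hold.

Since $f$ is non-increasing, arc $(e,S_j)$ delivers $ua_{ej}f(ua_{ej})\ge uf(u)\,a_{ej}$. Consequently the commodity starting at $S_j$ delivers at most $\varphi(y_j)$, where

$$
\varphi(y)=u\,f\big(u+uf(u)y\big)=\frac{u^2}{2u-\beta+uf(u)y}.
$$

Both bounds are equalities when all shares are 0 or 1. The function $\varphi$ is strictly convex on $[0,3]$, so

$$
\varphi(y)\le \Big(1-\frac y3\Big)\varphi(0)+\frac y3\,\varphi(3),
$$

with equality exactly at $y=0$ and $y=3$. By (3), the objective value is at most the rational number $(n-q)\varphi(0)+q\varphi(3)$.

A solution attaining this bound has all loads in $\{0,3\}$, so an exact cover exists. Conversely, routing along an exact cover makes every share 0 or 1 and every load 0 or 3, and so attains the bound. □

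### 4.2 One Commodity of Positive Value

The instances in [1] have only one commodity of positive value. This feature is not part of the theorem stated there, but those instances too can be analyzed without rerouting.

Let $S_1,\dots,S_n$ be sets of arbitrary sizes with union $U$, and let $\tau$ be the least number of them that cover $U$. Computing $\tau$ is $\mathcal{NP}$-hard [4]. The network of [1] has arcs $(e,S_j)$ for $e\in S_j$, arcs $(S_j,I)$ to an extra node $I$, and an arc $(I,d)$, all with gain function (1). Each element is the origin of a commodity of value 0, and $I$ is the origin of a commodity of value 1. All commodities have supply 1 and destination $d$.

**Proposition 6.** *The optimal value of this instance is $1/(1+\tau)$.*

*Proof.* With loads defined as before, $z=\sum_j\min\{1,y_j\}$ units arrive at $I$, and the objective value is $1/(1+z)$. Sending all elements into a minimum cover gives $z\le\tau$.

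In any feasible solution, let $J=\{j:y_j\ge1\}$ and $R=U\setminus\bigcup_{j\in J}S_j$. The elements of $R$ send all their flow to sets not indexed by $J$, so

$$
z=|J|+\sum_{j\notin J}y_j\ \ge\ |J|+|R|\ \ge\ \tau .
$$

The last inequality holds because the sets indexed by $J$, together with one set for each element of $R$, cover $U$. □

## 5 Conclusion and Future Work

The $\mathcal{NP}$-hardness of MCFPNG follows from comparing $1/(1+y)$ with its chord on $[0,3]$, in a network whose paths have at most two arcs. A similar comparison handles each RED gain function with rational parameters. In all the reductions here, the number of commodities grows with the instance. They do not determine the complexity for a fixed number of commodities with concave gains, which is a natural next question.
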